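# Polynomial-Time Linear Quadratic Control with Adversarial Dynamics via Reduction to Expert Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear state feedback is the standard benchmark in online control. When an adversary changes the transition matrices in every round, the known algorithms that compete with it take time exponential in the dimension. Abbasi-Yadkori, Bartlett and Kanade (2014) asked whether this can be avoided. We show that the answer depends on the system noise. For nondegenerate noise, we give an algorithm with $O(\log T)$ regret, however quickly the dynamics change. For any fixed norm bound and stability margin, its regret and running time are polynomial in the dimension. The algorithm reduces control to expert prediction, and is greedy with respect to the sum of quadratic models of all past value functions. Under a standard hardness assumption for noisy sparse parities, the degree of the polynomial in the regret is optimal up to a constant factor. Under the same assumption, no polynomial-time algorithm for noiseless systems has regret $\mathrm{poly}(\text{dimension})\,T^{1-\epsilon}$ for any $\epsilon>0$.

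## 1 Introduction

Online control of a fixed linear system is by now well understood. Two classes of policies play a role. *State-feedback* policies choose the action as a linear function of the state, and are the usual benchmark. *Disturbance-feedback* policies choose it as a fixed linear function of past noise, which makes the cost convex in the parameters. For a fixed system the second class approximates the first, and most efficient algorithms rely on this. The approximation fails when the system changes, because the response of a feedback gain to noise changes with the system. Finding the best gain for a time-varying system is in fact NP-hard (Minasyan et al., 2021).

This paper studies linear quadratic (LQ) control when the transition matrices and costs are chosen by an adversary and revealed after each action. Abbasi-Yadkori et al. (2014) obtained sublinear regret for such problems using exponential weights over the policies. They left open whether there is an efficient no-regret algorithm or a hardness result. We prove both: the problem is tractable with nondegenerate noise, and conditionally hard without it.

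Our algorithm builds on the MFLQ algorithm of Abbasi-Yadkori, Lazić and Szepesvári (2018), which was designed for a fixed unknown system. MFLQ gives estimated value functions to Follow-the-Leader (FTL) as losses. FTL has logarithmic regret on these losses because positive definite action costs and nondegenerate noise make them strongly convex in the gain. We follow the same scheme but give FTL only half of this curvature. The other half leaves a negative term in the regret, proportional to the squared distance between the learner's gain and the comparator's.

The first challenge is that the comparator's action is a polynomial of high degree in its gain. Truncating the polynomial to accuracy $1/T$ leaves degree $\log T$, and too many monomials to learn. We represent only a constant number of recent steps exactly, and linearize the rest around the learner's own gain. The error is then quadratic in the distance between the two gains, and the negative term cancels it. The second challenge is that the learner's gain need not be stable, and that the cancellation must not lose a factor of the dimension. We handle both by clipping singular values and bounding the error in nuclear norm.

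To our knowledge, the result is the first polynomial-time algorithm whose regret against stable state feedback, under arbitrarily changing dynamics, is polynomial in the dimension and $O(T^{1-\epsilon})$ for a fixed $\epsilon>0$. Our lower bounds apply to all polynomial-time controllers, including nonlinear ones with memory.

### 1.1 Related work

For a fixed known system, Cohen et al. (2018) and Agarwal et al. (2019a) obtain $\tilde O(\sqrt T)$ regret with adversarial costs. Polylogarithmic bounds under curvature assumptions are due to Abbasi-Yadkori et al. (2014), Agarwal et al. (2019b), Foster and Simchowitz (2020) and Simchowitz (2020). Xu (2026) studies general policy classes for a fixed system.

For changing systems, Gradu et al. (2023) compete efficiently with disturbance-feedback policies. Minasyan et al. (2021) show that this benchmark differs from state feedback, for which they give an exponential-time algorithm. Their NP-hardness result concerns computing a single good gain, so it does not cover controllers of other forms. Lin et al. (2023) allow general policy parameterizations, but bound only a local notion of regret when the objective is nonconvex. For finite Markov decision processes, Abbasi-Yadkori et al. (2013) relate adversarial transitions to agnostic parity learning. Our lower bounds adapt their idea of computing a parity along a trajectory, and follow Daniely (2016) in basing hardness on random XOR instances.

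The reduction to expert prediction originates with Even-Dar et al. (2009), and was combined with FTL for LQ problems by Abbasi-Yadkori et al. (2014, 2018). We also borrow several other tools. Quadratic lower models and the log-determinant bound come from Hazan et al. (2007). Simchowitz (2020) uses spare curvature to absorb approximation errors. Flaspohler et al. (2021) treat delayed feedback as an imperfect hint. Replacing monomials by free parameters is a standard device in improper learning (e.g. Shalev-Shwartz et al., 2011).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For random vectors, $\langle X,Y\rangle=\mathbf E[X^\top Y]$ and $\|X\|_2^2=\langle X,X\rangle$.

The matrix $\mathrm{clip}(X,c)$ is obtained by replacing each singular value $\sigma$ of $X$ by $\min(\sigma,c)$. It is the Frobenius projection of $X$ onto $\{Y:\|Y\|\le c\}$. We count singular value decompositions and least squares over a ball as polynomial-time operations, and ignore round-off.

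### 2.1 Linear quadratic control with adversarial dynamics

The state $x_t\in\mathbb R^n$, action $a_t\in\mathbb R^d$ and cost $c_t$ satisfy
$$x_1=w_1,\qquad x_{t+1}=A_tx_t+B_ta_t+w_{t+1},\qquad c_t=(z_t-r_t)^\top M_t(z_t-r_t),$$
where $z_t=(x_t,a_t)$. The noise vectors are independent, with mean zero and covariance $I$. The adversary fixes the sequence $(A_t,B_t,M_t,r_t)$ in advance. In round $t$ the learner sees $x_t$, chooses $a_t$, and then sees $(A_t,B_t,M_t,r_t)$. It therefore knows $w_1,\dots,w_t$ when it acts.

For a gain $K\in\mathbb R^{d\times n}$, let
$$\Phi^K_{t,s}=(A_{t-1}+B_{t-1}K)\cdots(A_s+B_sK),\qquad \Phi^K_{s,s}=I .$$
Fix known constants $b\ge1$ and $\rho\in[1/2,1)$, and set $\tau=1/(1-\rho)$. We call $K$ *stable* if $\|K\|\le b$ and $\|\Phi^K_{t,s}\|\le b\rho^{t-s}$ for all $s\le t\le T$. We assume that
$$\|A_t\|,\ \|B_t\|,\ |r_t|\le b,\qquad I\preceq M_t\preceq bI,\qquad\text{and the gain }0\text{ is stable.}$$

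This normalization covers any known stable gain $K_0$ and any known noise covariance $W$ with $b^{-1}I\preceq W\preceq bI$. It suffices to substitute $x=W^{1/2}x'$ and $a=K_0x+a'$ and to rescale the costs, which replaces $b$ by a polynomial in $b$.

The benchmark $\Pi$ consists of all policies $\pi(x)=Kx+v$ with $K$ stable and $|v|\le b$. This set need not be convex, and the learner does not know it in advance. Let $B_0=0$ and $\xi_s=w_s+B_{s-1}v$. The states and actions of $\pi$ are
$$x_t^\pi=\sum_{s\le t}\Phi^K_{t,s}\xi_s,\qquad a_t^\pi=v+\sum_{s\le t}K\Phi^K_{t,s}\xi_s .\tag{1}$$
Let $J(a)=\mathbf E\sum_{t\le T}c_t$ be the cost of a random action sequence $a$. The regret is
$$\mathrm{Regret}_T=J(a)-\min_{\pi\in\Pi}J(a^\pi).$$

### 2.2 Value functions

Changing $a_s$ by $e$ changes $z_t$ by $\Psi_{t,s}e$, where
$$\Psi_{s,s}=\begin{pmatrix}0\\ I\end{pmatrix},\qquad \Psi_{t,s}=\begin{pmatrix}\Phi^0_{t,s+1}B_s\\0\end{pmatrix}\ \ (t>s),\qquad \|\Psi_{t,s}\|\le 2b^2\rho^{t-s}.$$
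Our policies will map the noise history to an action. We therefore define the value $Q_{s,t}(u)$ as the cost of rounds $s,\dots,t$ when $a_s$ is replaced by $u$ and the other actions are kept. This is a quadratic function of $u$, whose gradient at $a_s$ is
$$g_{s,t}=2\sum_{j=s}^t\Psi_{j,s}^\top M_j(z_j-r_j).\tag{2}$$
Write $g_s=g_{s,T}$. Expanding the costs gives, for all square-integrable sequences $a$ and $e$,
$$J(a+e)=J(a)+\sum_t\langle g_t,e_t\rangle+q(e),\qquad \sum_t\|e_t\|_2^2\le q(e)\le4b^5\tau^2\sum_t\|e_t\|_2^2 .\tag{3}$$
Here $q(e)=\sum_t\langle y_t,M_ty_t\rangle$ with $y_t=\sum_{s\le t}\Psi_{t,s}e_s$. The lower bound holds because the action block of $y_t$ is $e_t$. The upper bound is Young's convolution inequality.

## 3 Control of changing LQ systems

The algorithm, LiftLQ, works with a low-degree approximation of (1). Let
$$\bar\rho=\frac{1+\rho}2,\qquad \eta_h=100\,b^9\tau^2(h+1)^2\bar\rho^{\,h},$$
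and let $k$ be the smallest integer with $k\ge\tau$ and
$$\eta:=\sum_{h\ge k}\eta_h\le\frac1{128\,b^9\tau^2}.\tag{4}$$
Since $\sum_{h\ge k}(h+1)^2\bar\rho^{\,h}=O(\tau^3e^{-k/(4\tau)})$, we have $k=O(\tau\log(b\tau))$. In particular, $k$ does not depend on $n$, $d$ or $T$.

In round $t$ the learner holds a gain $K_t$ with $\|K_t\|\le b$. It forms the matrices $\bar\Phi_{i,j}=\mathrm{clip}(\Phi^{K_t}_{i,j},\,b\bar\rho^{\,i-j})$ for $j\le i\le t$, and defines
$$L_{t,s}(K)=\begin{cases}K\Phi^K_{t,s},& t-s<k,\\[1mm] K\bar\Phi_{t,s}+K_t\displaystyle\sum_{j=s}^{t-1}\bar\Phi_{t,j+1}B_j(K-K_t)\bar\Phi_{j,s},& t-s\ge k.\end{cases}$$
Without clipping, the second line would be the linearization of $K\Phi^K_{t,s}$ at $K_t$. The approximate action of $\pi=(K,v)$ is
$$\hat a_t^\pi=v+\sum_{s\le t}L_{t,s}(K)\,\xi_s=F_t\,\phi(\pi).\tag{5}$$
The middle expression is a polynomial of degree at most $k+1$ in the entries of $(K,v)$. The vector $\phi(\pi)\in\mathbb R^D$ lists all monomials of degree at most $k+1$, and $F_t$ is the $d\times D$ matrix of their coefficients. We have $D\le(nd+d+1)^{k+1}$.

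The learner replaces $\phi(\pi)$ by a free vector $\theta$ in the ball $\Theta=\{\theta:|\theta|\le\sqrt D\,b^{k+1}\}$, which contains $\phi(\Pi)$. Let $K(\theta)$ be the matrix formed by the coordinates of $\theta$ that correspond to the monomials $K_{ij}$. The losses are the expected values of quadratic models of the value functions:
$$\widehat Q_{s,t}(u)=g_{s,t}^\top(u-a_s)+\tfrac12|u-a_s|^2,\qquad f_{s,t}(\theta)=\mathbf E\,\widehat Q_{s,t}(F_s\theta).$$

> **Algorithm 1: LiftLQ** (norm bound $b$, decay rate $\rho$)
>
> For $t=1,2,\dots$
> 1. Set $\theta_t=\arg\min_{\theta\in\Theta}\ \tfrac12|\theta|^2+\sum_{s<t}f_{s,t-1}(\theta)$.
> 2. Set $K_t=\mathrm{clip}(K(\theta_t),b)$ and compute $F_t$ from (5).
> 3. Play $a_t=F_t\theta_t$ and observe $(A_t,B_t,M_t,r_t)$.

By induction, $\theta_t$ and $K_t$ are deterministic. For $s<t$, the quantities $F_s$, $a_s$, $z_s$ and $g_{s,t-1}$ are affine in the noise, with coefficients known in round $t$. The expectations in step 1 can therefore be computed exactly, and round $t$ takes time polynomial in $t$ and $D$. Our main result is the following.

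**Theorem 3.1.** *For every sequence satisfying the assumptions of Section 2.1 and every $T\ge2$, LiftLQ has*
$$\mathrm{Regret}_T\le(2bnd)^{O(k)}\log T,\qquad k=O(\tau\log(b\tau)).$$
*For fixed $b$ and $\rho$, the regret is $\mathrm{poly}(n,d)\log T$ and the running time is $\mathrm{poly}(n,d,T)$.*

The factor $\log T$ is necessary, since the case $A_t=B_t=0$ contains online prediction with square loss (Takimoto and Warmuth, 2000).

The next two theorems concern the exponent and the noise. For $\epsilon\in(0,1]$, call an algorithm *$(p,\epsilon)$-efficient* if it runs in time $\mathrm{poly}(n,d,T)$ and has regret $O((nd)^pT^{1-\epsilon})$. The algorithm and the implied constants may depend on $b$ and $\rho$. Both theorems rely on Assumption 6.1, the hardness of noisy sparse parities.

**Theorem 3.2.** *Under Assumption 6.1, there are constants $C_1,C_2>0$ such that whenever $b\ge\tau^{C_1}$, every $(p,\epsilon)$-efficient algorithm has $p\ge C_2\,\epsilon\,\tau\log(b\tau)$. This holds even for Gaussian noise and $r_t=0$.*

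**Theorem 3.3.** *Under Assumption 6.1, no algorithm is $(p,\epsilon)$-efficient for the noiseless problem $w_t=0$, for any $p$ and $\epsilon$. This holds even when $b=1$, $\rho=1/2$, $A_t=0$, $\|B_t\|\le1/2$ and $M_t=I$.*

The proof of Theorem 3.1 uses the following decomposition. Fix $\pi=(K,v)\in\Pi$ and write $f_t=f_{t,T}$. Then $J(a)-J(a^\pi)=\alpha_T+\beta_T+\gamma_T$, where
$$\beta_T=\sum_{t\le T}\big(f_t(\theta_t)-f_t(\phi(\pi))\big),\qquad \alpha_T=J(a)-J(\hat a^\pi)-\beta_T,\qquad \gamma_T=J(\hat a^\pi)-J(a^\pi).$$
The term $\beta_T$ is the regret of the expert algorithm, $\alpha_T$ is the curvature withheld from it, and $\gamma_T$ is the approximation error. With
$$V_T=\sum_{t\le T}\|K-K_t\|_F^2,$$
we show that $\gamma_T\le V_T/2$ and $\alpha_T\le-V_T/2$. These two terms cancel, so we never need the gains $K_t$ to approach $K$.

## 4 Policy approximation

### 4.1 Response to past noise

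We first bound the error in a single term of (5). The gain $K_t$ may be unstable.

**Lemma 4.1.** *Let $K$ be stable, let $h=t-s\ge k$, and put $\Delta=K-K_t$. Then $E_{t,s}=L_{t,s}(K)-K\Phi^K_{t,s}$ satisfies*
$$\|E_{t,s}\|_*\le\eta_h\|\Delta\|_F^2,\qquad \|E_{t,s}\|_F\le\eta_h\|\Delta\|_F .$$

The proof splits $\Delta$ into a small part, which preserves stability, and a part of low rank.

*Proof.* Let $\varepsilon_0=1/(2b^2\tau)$. Using the singular value decomposition, write $\Delta=\Delta'+\Delta''$, where $\Delta'$ carries the singular values that are at most $\varepsilon_0$. Then
$$\|\Delta'\|_F\le\|\Delta\|_F,\qquad r:=\operatorname{rank}\Delta''\le4b^4\tau^2\|\Delta\|_F^2 .$$
Let $K'=K-\Delta'=K_t+\Delta''$ and $\Phi'=\Phi^{K'}$. Expanding $\Phi'_{i,j}$ according to the number $l$ of factors that contain $\Delta'$ gives
$$\|\Phi'_{i,j}\|\le\sum_l\binom{i-j}{l}b^{l+1}\rho^{i-j-l}(b\varepsilon_0)^l=b(\rho+b^2\varepsilon_0)^{i-j}=b\bar\rho^{\,i-j}.\tag{6}$$
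We compare both $K\Phi^K_{t,s}$ and $L_{t,s}(K)$ with the linearization at $K'$,
$$L'=K\Phi'_{t,s}+K'\sum_{j=s}^{t-1}\Phi'_{t,j+1}B_j\Delta'\Phi'_{j,s}.$$

*The small part.* The telescoping identity $\Phi^K_{t,i}-\Phi'_{t,i}=\sum_{j=i}^{t-1}\Phi^K_{t,j+1}B_j\Delta'\Phi'_{j,i}$ gives
$$K\Phi^K_{t,s}-L'=\sum_{j=s}^{t-1}\big(K\Phi^K_{t,j+1}-K'\Phi'_{t,j+1}\big)\,B_j\Delta'\Phi'_{j,s}.$$
The matrix in parentheses equals $\Delta'\Phi'_{t,j+1}+K(\Phi^K_{t,j+1}-\Phi'_{t,j+1})$. By the same identity and (6), its Frobenius norm is at most $2b^4h\bar\rho^{\,t-j-1}\|\Delta\|_F$. Also $\|B_j\Delta'\Phi'_{j,s}\|_F\le b^2\bar\rho^{\,j-s}\|\Delta\|_F$. Since $\|XY\|_*\le\|X\|_F\|Y\|_F$ and $\bar\rho\ge3/4$,
$$\|K\Phi^K_{t,s}-L'\|_*\le4b^6h^2\bar\rho^{\,h}\|\Delta\|_F^2.\tag{7}$$

*The low-rank part.* The difference of two products has rank at most the sum of the ranks of the differences of their factors. Hence $\Phi^{K_t}_{i,j}-\Phi'_{i,j}$ has rank at most $hr$ for $s\le j\le i\le t$. By (6) and Weyl's inequality, at most $hr$ singular values of $\Phi^{K_t}_{i,j}$ exceed the clipping level. Clipping is thus a further change of rank at most $hr$, and
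$$\operatorname{rank}(\bar\Phi_{i,j}-\Phi'_{i,j})\le2hr .$$

Each of $L_{t,s}(K)$ and $L'$ is a sum of $h+1$ terms. Since $\|\Delta\|,\|K'\|\le2b$, every term has operator norm at most $3b^5\bar\rho^{\,h}$. Corresponding terms differ by a matrix of rank at most $r+2hr+r+2hr\le4(h+1)r$. Therefore
$$\|L_{t,s}(K)-L'\|_*\le24b^5(h+1)^2\bar\rho^{\,h}r\le96b^9\tau^2(h+1)^2\bar\rho^{\,h}\|\Delta\|_F^2 .$$
Adding (7) proves the first claim. The same termwise bounds give $\|E_{t,s}\|\le3b^5(h+2)\bar\rho^{\,h}\le\eta_h$. The second claim follows from $\|E\|_F^2\le\|E\|\,\|E\|_*$. ∎

### 4.2 Cost of the approximate policy

The state typically has norm of order $\sqrt n$, but its second moment in any one direction is bounded. This is all that a nuclear norm bound requires.

**Lemma 4.2.** $\gamma_T\le V_T/2$.

*Proof.* For a random vector $X$, define the norm $[X]=\sup_{|u|=1}\|u^\top X\|_2$. For a deterministic matrix $E$ we have $[EX]\le\|E\|[X]$. The singular value decomposition of $E$ and the Cauchy–Schwarz inequality also give
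$$|\langle Y,EX\rangle|\le\|E\|_*[X][Y],\qquad \|EX\|_2\le\|E\|_F[X].\tag{8}$$

Let $g_t^\pi$ be the gradient (2) along the trajectory of $\pi$. From (1) and (2) we obtain in turn
$$[\xi_s]\le2b^2,\qquad [x_t^\pi]\le2b^3\tau,\qquad [z_t^\pi-r_t]\le6b^4\tau,\qquad [g_t^\pi]\le24b^7\tau^2 .$$
The error in the action is $e_t=\hat a_t^\pi-a_t^\pi=\sum_{s\le t-k}E_{t,s}\xi_s$, and the matrices $E_{t,s}$ are deterministic. By (8) and Lemma 4.1,
$$|\langle g_t^\pi,e_t\rangle|\le48b^9\tau^2\eta\,\|K-K_t\|_F^2,\qquad \|e_t\|_2\le2b^2\eta\,\|K-K_t\|_F .$$
Applying (3) at $a^\pi$ gives $\gamma_T\le b^9\tau^2(48\eta+16\eta^2)V_T$, which is at most $V_T/2$ by (4). ∎

## 5 Analysis of the LiftLQ algorithm

We begin with bounds on the features and on the learner's trajectory. Crude bounds suffice, because they affect only $\beta_T$ and not the choice of $k$. Let $S_t=\mathbf E[F_t^\top F_t]$ and $Z=\max_{t\le T}\|z_t-r_t\|_2$. The next lemma is proved in Appendix A.

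**Lemma 5.1.** *The quantities $D$, $Z$ and $\max_t\operatorname{tr}S_t$ are at most $(2bnd)^{O(k)}$.*

It remains to bound $\alpha_T$ and $\beta_T$. The first bound is where nondegeneracy of the noise is used.

**Lemma 5.2.** $\alpha_T\le-V_T/2$.

*Proof.* Let $e_t=\hat a_t^\pi-a_t=F_t(\phi(\pi)-\theta_t)$. Since $f_t(\theta_t)=0$,
$$\beta_T=-\sum_t\langle g_t,e_t\rangle-\tfrac12\sum_t\|e_t\|_2^2 .$$
By (3),
$$\alpha_T=\tfrac12\sum_t\|e_t\|_2^2-q(e)\le-\tfrac12\sum_t\|e_t\|_2^2 .$$

The only term of (5) that contains $w_t$ is $Kw_t$. Hence $e_t$ is the sum of $(K-K(\theta_t))w_t$ and a function of earlier noise. These two summands are orthogonal, so
$$\|e_t\|_2\ge\|K-K(\theta_t)\|_F\ge\|K-K_t\|_F .$$
The last step holds because clipping projects onto a convex set that contains $K$. ∎

**Lemma 5.3.** $\beta_T\le(2bnd)^{O(k)}\log T$.

*Proof.* Let $\Lambda_t=I+\sum_{s\le t}S_s$, $|u|_t^2=u^\top\Lambda_tu$ and $\omega_t^2=\operatorname{tr}(\Lambda_t^{-1}S_t)$. For $s\le t$ and every $u\in\mathbb R^D$,
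$$\|F_su\|_2\le\omega_s|u|_s\le\omega_s|u|_t .\tag{9}$$
Set $g_{t,t-1}=0$ and $G=4b^3\tau Z$. By (2), the part of $g_s$ that is still unknown in round $t$ satisfies
$$\|g_s-g_{s,t-1}\|_2\le G\rho^{t-s}.\tag{10}$$

Let $\theta_t^+$ minimize $\frac12|\theta|^2+\sum_{s\le t}f_s(\theta)$ over $\Theta$. The be-the-leader inequality (Cesa-Bianchi and Lugosi, 2006, Lemma 3.1) gives
$$\sum_tf_t(\theta_t^+)\le\tfrac12|\theta|^2+\sum_tf_t(\theta)\qquad\text{for all }\theta\in\Theta.$$
Put $u_t=\theta_t-\theta_t^+$. Since $f_t(\theta_t)-f_t(\theta_t^+)\le\langle g_t,F_tu_t\rangle\le G\omega_t|u_t|_t$, we obtain
$$\beta_T\le\tfrac12Db^{2k+2}+G\sum_t\omega_t|u_t|_t .\tag{11}$$

The point $\theta_t$ remains the minimizer in step 1 if we add $\frac12\|F_t\theta-a_t\|_2^2$ to the objective, because this term is nonnegative and vanishes at $\theta_t$. The resulting objective has Hessian $\Lambda_t$. The objective of $\theta_t^+$ is obtained from it by adding the affine function $\sum_{s\le t}\langle g_s-g_{s,t-1},F_s\theta-a_s\rangle$. Adding the first-order optimality conditions of the two problems gives
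$$|u_t|_t^2\le\sum_{s\le t}\langle g_s-g_{s,t-1},F_su_t\rangle .$$
By (9) and (10), $|u_t|_t\le G\sum_{s\le t}\rho^{t-s}\omega_s$. Applying Cauchy–Schwarz for each value of $t-s$ bounds the last term of (11) by $G^2\tau\sum_t\omega_t^2$.

Finally, concavity of $\log\det$ gives $\omega_t^2\le\log\det\Lambda_t-\log\det\Lambda_{t-1}$. Therefore
$$\beta_T\le\tfrac12Db^{2k+2}+G^2\tau D\log\big(1+T\max_t\operatorname{tr}S_t\big).$$
The claim follows from Lemma 5.1 and $\tau\le k$. ∎

Adding the bounds of Lemmas 4.2, 5.2 and 5.3 proves Theorem 3.1.

## 6 Lower bounds

A *sample* of arity $\ell$ over $m$ variables consists of a uniformly random tuple $(i_1,\dots,i_\ell)$ of distinct indices in $\{1,\dots,m\}$ and a label $y\in\{\pm1\}$. In the *null* model, the samples are independent and the labels are uniform. In the *planted* model, a secret $\sigma\in\{\pm1\}^m$ is drawn uniformly, and each label independently equals $\chi=\sigma_{i_1}\cdots\sigma_{i_\ell}$ with probability $3/4$. Thus $\mathbf E[\chi y]=1/2$.

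**Assumption 6.1.** *There is $C_0>0$ such that, for every sufficiently large constant $\ell$, no randomized $\mathrm{poly}(m)$-time algorithm with at most $m^{C_0\ell}$ samples distinguishes the two models with advantage bounded away from zero as $m\to\infty$.*

Assumptions of this type go back to Feige (2002) and Alekhnovich (2003). Known polynomial-time algorithms need about $m^{\ell/2}$ samples (Allen et al., 2015), and there are matching sum-of-squares lower bounds (Kothari et al., 2017).

In this section, asymptotic notation refers to $m\to\infty$ with all other parameters fixed. We turn a controller into a predictor of labels and apply the next lemma, proved in Appendix B.

**Lemma 6.2.** *Fix $\lambda>0$. Suppose a polynomial-time procedure maps $N$ samples to square-integrable pairs $(\delta_j,\psi_j)_{j\le N}$, where pair $j$ is computed without reading $y_j$. Suppose that in the planted model*
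$$\max_j\mathbf E\psi_j^6=O(1)\qquad\text{and}\qquad\mathbf E\sum_j(\delta_j^2-2\lambda\delta_j\psi_jy_j)\le-\Omega(N).$$
*Then the two models can be distinguished in polynomial time with advantage $\Omega(1)$.*

Both constructions use $N=\Theta(m^{C_0\ell})$ samples, with $nd=O(m^2)$ and $T=O(N)$. A $(p,\epsilon)$-efficient algorithm then has
$$\mathrm{Regret}_T=O(m^{2p}N^{1-\epsilon})=o(N)\qquad\text{if }2p<\epsilon C_0\ell .\tag{12}$$

Time is divided into epochs, whose rounds are numbered $0,\dots,\ell+1$. We set $i_{\ell+1}=i_\ell$ and write $\mathbf e_i$ for coordinate vectors. The *excess cost* of an action sequence is $J(a)-J(0)$, averaged over the planted model.

### 6.1 Noiseless systems

*Proof of Theorem 3.3.* Given $p$ and $\epsilon$, choose $\ell$ large enough for (12) and Assumption 6.1. Let $n=m$ and $d=m+1$, index the action coordinates by $0,\dots,m$, and put $i_0=0$. Take $A_t=0$ and $M_t=I$. Each epoch uses one sample:

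- In round $j\le\ell$, we set $B=\frac12\mathbf e_{i_{j+1}}\mathbf e_{i_j}^\top$ and $r=0$.
- In round $\ell+1$, we set $B=0$ and $r=(y\,\mathbf e_{i_\ell},0)$.

Every gain of norm at most one is stable. Consider the policy that plays a constant $\kappa\in(0,1]$ in coordinate $0$, and $\sigma_ix_i$ in each coordinate $i\ge1$. It has $|x|^2+|a|^2\le3\kappa^2$ in every round. Its state in the last round of an epoch is $\kappa2^{-\ell-1}\chi\,\mathbf e_{i_\ell}$. Its excess cost per epoch is therefore at most
$$3(\ell+2)\kappa^2-\kappa2^{-\ell-1},$$
which is a negative constant for small $\kappa$. By (12), the excess cost of the algorithm is at most $-\Omega(N)$.

Let $\delta_j$ be coordinate $i_\ell$ of the algorithm's state in the last round of epoch $j$. It is determined before $y_j$ is revealed. Dropping nonnegative terms shows that the excess cost is at least $\mathbf E\sum_j(\delta_j^2-2\delta_jy_j)$. Lemma 6.2 with $\lambda=\psi_j=1$ contradicts Assumption 6.1. ∎

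### 6.2 The degree of the polynomial

With noise, the policy above pays for acting in all $m$ coordinates. We compensate by computing $\Omega(m)$ parities in each epoch and increasing the weight of the labels.

*Proof of Theorem 3.2.* Let
$$\ell=\Big\lfloor\frac{\tau\log b}{16}\Big\rfloor-1,\qquad \lambda=80(\ell+1)^2\tau\rho^{-2\ell-2}.$$
Since $1/\rho\le e^{2/\tau}$, we have $\lambda\le\tau^3(\log b)^2b^{1/4}$. Recall that $\tau\ge2$ and $b\ge\tau^{C_1}$. For a large enough $C_1$, it follows that $2+\lambda^2\le b$, that $\ell=\Omega(\tau\log(b\tau))$, and that Assumption 6.1 applies to $\ell$. It therefore suffices to rule out $2p<\epsilon C_0\ell$.

*The instance.* Each epoch uses $m'=\lfloor m/(2\ell)\rfloor$ samples. Discard a sample if an earlier sample of its epoch has the same index in the same position. Each sample is kept with probability at least $1/2$. With sums over the kept samples, define
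$$P_j=\sum\mathbf e_{i_{j+1}}\mathbf e_{i_j}^\top\quad(1\le j\le\ell),\qquad Y=\sum y\,\mathbf e_{i_\ell}\mathbf e_{i_\ell}^\top .$$
All of these matrices have norm at most one.

The state is $x=(x',x'')\in\mathbb R^m\times\mathbb R^m$, and $d=m$. Before standard Gaussian noise $(w',w'')$ is added, the next state is

- $\frac\rho2(x',x')$ after round $0$;
- $\rho(P_jx',P_ja)$ after round $j$, for $1\le j\le\ell$;
- $0$ after round $\ell+1$.

The cost is $|x|^2+|a|^2$, with the additional term $|x''-\lambda Yx'|^2$ in round $\ell+1$. Thus $I\preceq M_t\preceq(2+\lambda^2)I$. For both the zero gain and the policy $a=\mathrm{diag}(\sigma)x''$, every closed-loop matrix has norm at most $\rho$. Both gains are therefore stable, and their state covariances are at most $\tau I$.

*The excess cost.* Actions do not affect $x'$. They shift $x''_t$ by the vector $d_t=\rho P_ja_{t-1}$ after rounds $j=1,\dots,\ell$, and by $d_t=0$ otherwise. In the first case $x''_t=d_t+w''_t$, with $w''_t$ independent of $d_t$. The excess cost of any controller is therefore
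$$\mathbf E\sum_t\big(|a_t|^2+|d_t|^2\big)+\mathbf E\sum_{t\text{ last in its epoch}}\big(|d_t|^2-2\lambda\,d_t^\top Yx'_t\big).\tag{13}$$

For a kept sample $j$, let $\delta_j$ and $\psi_j$ be coordinate $i_\ell$ of $d_t$ and of $x'_t$ in the last round of its epoch. For a discarded sample, let both be zero. Neither depends on $y_j$, and $\mathbf E\psi_j^6\le15\tau^3$. Moreover, (13) is at least $\mathbf E\sum_j(\delta_j^2-2\lambda\delta_j\psi_jy_j)$.

*The comparator.* Now let $a=\mathrm{diag}(\sigma)x''$. For large $m$, the squared terms in (13) contribute at most $3(\ell+2)\tau m\le9\ell(\ell+2)\tau m'$ per epoch.

Condition on the secret and the samples, and follow the indices of one kept sample. In round $1$, the covariance of $x''_{i_1}$ and $x'_{i_1}$ is $\rho^2/4$. Round $j$ moves this pair of coordinates from $i_j$ to $i_{j+1}$ and multiplies their covariance by $\rho^2\sigma_{i_j}$. The conditional mean of $\delta\psi$ for this sample is thus $\rho^{2\ell+2}\chi/4$.

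Using $\mathbf E[\chi y]=1/2$ and the probability of keeping a sample, the cross term in (13) contributes at most
$$-\tfrac18\lambda\rho^{2\ell+2}m'=-10(\ell+1)^2\tau m'$$
per epoch. The comparator therefore has excess cost at most $-N$. By (12), the algorithm has excess cost at most $-N+o(N)$, and Lemma 6.2 contradicts Assumption 6.1. ∎

## 7 Discussion

We have shown that stable linear policies can be matched with logarithmic regret in polynomial time, even when the dynamics change arbitrarily. The reason is the curvature that MFLQ uses to obtain fast rates for FTL. Noise excites every direction of the state, so any disagreement between two gains appears immediately in their actions. This pays for treating the distant past to first order. Without noise, a gain can carry out a long computation on a weak signal at almost no cost, and the problem becomes hard.

The guarantee is a statement about complexity. The degree $k$ is large, and Theorem 3.2 indicates that this is unavoidable in the worst case. Our lower bounds are conditional on Assumption 6.1. Our upper bound requires an oblivious adversary, a known noise covariance, one known stable gain, and transition matrices that are revealed after each round. We leave nonquadratic costs and partial observation of the state open.

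## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, and C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NIPS*, 2013.
- Y. Abbasi-Yadkori, P. Bartlett, and V. Kanade. Tracking adversarial targets. *ICML*, 2014.
- Y. Abbasi-Yadkori, N. Lazić, and C. Szepesvári. Model-free linear quadratic control via reduction to expert prediction. arXiv:1804.06021, 2018.
- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh. Online control with adversarial disturbances. *ICML*, 2019a.
- N. Agarwal, E. Hazan, and K. Singh. Logarithmic regret for online control. *NeurIPS*, 2019b.
- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. *FOCS*, 2015.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
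- A. Cohen, A. Hassidim, T. Koren, N. Lazić, Y. Mansour, and K. Talwar. Online linear quadratic control. *ICML*, 2018.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
- U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
- G. Flaspohler et al. Online learning with optimism and delay. *ICML*, 2021.
- D. Foster and M. Simchowitz. Logarithmic regret for adversarial online control. *ICML*, 2020.
- P. Gradu, E. Hazan, and E. Minasyan. Adaptive regret for control of time-varying dynamics. *L4DC*, 2023.
- E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
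- Y. Lin, J. Preiss, E. Anand, Y. Li, Y. Yue, and A. Wierman. Online adaptive policy selection in time-varying systems: no-regret via contractive perturbations. *NeurIPS*, 2023.
- E. Minasyan, P. Gradu, M. Simchowitz, and E. Hazan. Online control of unknown time-varying dynamical systems. *NeurIPS*, 2021.
- S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.
- M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. *NeurIPS*, 2020.
- E. Takimoto and M. Warmuth. The minimax strategy for Gaussian density estimation. *COLT*, 2000.
- Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

## Appendix A: Proof of Lemma 5.1

Let $P=2bnd$, so that $D\le(2P)^{k+1}$. For a polynomial in $(K,v)$, let $\nu(\cdot)$ be the sum of the norms of its coefficients. We use the operator norm for deterministic matrices and $\|\cdot\|_2$ for random vectors. Then $\nu$ is subadditive and submultiplicative.

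Each of $K$, $v$, $K-K_t$, $A_j+B_jK$ and $\xi_s$ has $\nu\le P$. With $h=t-s$, this gives $\nu(L_{t,s})\le P^k$ for $h<k$, and $\nu(L_{t,s})\le2P^5(h+1)\bar\rho^{\,h}$ for $h\ge k$. Since $\sum_h(h+1)\bar\rho^{\,h}=4\tau^2$ and $\tau\le k$,
$$\nu(\hat a_t^\pi)\le\nu_0:=P+kP^{k+1}+8\tau^2P^6=P^{O(k)} .$$

The columns of $F_t$ are the coefficients of this polynomial. Hence $\operatorname{tr}S_t\le\nu_0^2$ and $\|a_t\|_2\le\nu_0\sqrt D\,b^{k+1}$. Because the zero gain is stable,
$$Z\le b\tau\sqrt n+2b^2\tau\max_t\|a_t\|_2+b=P^{O(k)}.\qquad∎$$

## Appendix B: Proof of Lemma 6.2

Let $\zeta_j$ be $\delta_j\psi_j$ truncated to $[-H,H]$. By Young's inequality,
$$|\delta_j\psi_j-\zeta_j|\le H^{-1/2}|\delta_j\psi_j|^{3/2}\le H^{-1/2}(\delta_j^2+\psi_j^6).$$
In the planted model, the hypothesis therefore gives
$$2\lambda\,\mathbf E\sum_j\zeta_jy_j\ \ge\ \Omega(N)+\Big(1-\frac{2\lambda}{\sqrt H}\Big)\mathbf E\sum_j\delta_j^2-\frac{2\lambda}{\sqrt H}\,\mathbf E\sum_j\psi_j^6 .$$
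The right-hand side is $\Omega(N)$ for a large enough constant $H$.

In the null model, $y_j$ is independent of $\zeta_j$, so $\mathbf E\sum_j\zeta_jy_j=0$. The test that accepts with probability $\frac12+\frac1{2HN}\sum_j\zeta_jy_j$ thus has advantage $\Omega(1)$. ∎
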